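# Networks of Strings with Dynamic Interior Masses: A Criterion for Exponential Decay and Sharp Rates under Partial Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite networks of strings with at least one clamped end and a point mass at every junction. Each mass may carry higher-order nodal damping, lower-order nodal damping, both, or neither. For trees in which all ends but one are damped, we introduce an integer $\kappa$ of Horton–Strahler type that depends only on the tree and on the placement of the masses and feedbacks. For all lengths and all coefficients of bounded variation, the energy decays exponentially if $\kappa=0$, and otherwise at least like $t^{-1/\kappa}$ for data in the domain of the generator. The two-string theorem of Brown and Özer is an instance of $\kappa=0$. For coefficients that are constant on each string we prove three further results. First, we give a necessary and sufficient condition for exponential stability of an arbitrary network. Second, the rate $t^{-1/\kappa}$ is optimal for a residual set of lengths. Third, for every tree with some damping, we compute the exact decay exponent for almost all lengths. It can be strictly better than $1/\kappa$.

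**Index Terms.** Networks of strings, hybrid PDE–ODE systems, interior-mass dynamics, higher-order nodal damping, unconditional stability, optimal decay rates.

## I. Introduction

Cable assemblies often carry clamps, joints and payloads that are modeled as point masses. A mass reflects high-frequency waves almost completely, so it shields part of the structure from the dampers. Brown and Özer [1] showed that, for two strings, feedback on the rate of change of the force at the mass removes this shielding. We determine the effect of their feedback on a network in which only some of the masses are controlled.

Let $G$ be a finite connected simple graph with edge set $\mathcal E$. Vertices of degree one are *leaves*, and the others are *interior*. An edge $e$ is a string $[0,l_e]$ with density $\rho_e$ and stiffness $\alpha_e$, both of bounded variation and bounded below by positive constants. A nonempty set of leaves is clamped, and one of them is chosen as the root $o$. The displacement $w$ is continuous on $G$, vanishes at the clamped leaves, and satisfies

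$$
\begin{cases}
\rho_e w^e_{tt}-(\alpha_e w^e_x)_x=0 &\text{on each edge } e,\\
m_p\ddot z_p+F_p=g_p &\text{at each unclamped vertex } p.
\end{cases}\tag{1}
$$

Here $z_p=w(p,\cdot)$ and $F_p=\sum_{e\ni p}\pm\alpha_ew^e_x(p,\cdot)$, with sign $+$ at $x=l_e$ and $-$ at $x=0$. We assume $m_p>0$ at interior vertices and $m_p\ge0$ at leaves. The feedback law is that of [1]:

$$
g_p=-a_p\dot F_p-b_p\dot z_p,\qquad a_p,b_p\ge0,\tag{2}
$$

with $a_p=0$ if $m_p=0$. As in [1], each mass has the auxiliary variable

$$
\eta_p=a_pF_p+m_p\dot z_p,\qquad \dot\eta_p=-F_p-b_p\dot z_p .\tag{3}
$$

An unclamped vertex is of exactly one of three types:

- *absorbing*, if $a_p>0$, or if $m_p=0<b_p$;
- *heavy*, if $m_p>0=a_p$;
- *free*, if $m_p=b_p=0$.

It is *damped* if $a_p+b_p>0$. Clamped leaves count as undamped. The system of [1] is the chain of two strings with gains $(a_p,b_p)=(b_0,b_1)$ at the mass and a damper $d_1$ at the massless end.

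### A. Literature on the PDE Model and Stability Results

For two strings joined by a mass, a damper at one end does not give exponential decay [2], and the energy of regular solutions decays like $t^{-1}$ [3]. Avdonin and Edward [4] studied boundary control with $N$ masses, where a wave gains one derivative at each crossing. Higher-order feedback was used for a tip mass in [5]. The main theorem of [1] gives exponential decay for two strings with constant coefficients when $b_0,b_1,d_1>0$, and a perturbation argument is sketched there for $b_1=0$. Several masses under partial damping are listed in [1] as future work.

The closest subsequent work is that of Akil, Issa, Özer and Pignotti [6]. According to [1], a companion study classifies the two-string system under six damping scenarios, and the presentation [6] also has a part on chains with $N$ masses. We have not been able to consult its precise statements. We therefore claim no novelty for two strings, or for exponential decay of a fully controlled chain with constant coefficients.

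For networks without masses, rates depending on Diophantine properties of the lengths appear in [7], [8], and trees with dampers at the junctions are treated in [9]. Ammari, Shel and Vanninathan [10] characterized exponential stability on trees for a fluid–structure model. Their oscillators, unlike the masses in (1), are transparent at high frequency.

### B. Motivation and Major Results

The theorem of [1] is unconditional: it holds for all lengths and wave speeds. We look for the best unconditional statement for each network and each placement of the feedbacks.

If $G$ contains a cycle, put $\kappa=\infty$. Otherwise orient $G$ away from $o$. For $p\ne o$, with $q$ ranging over the children of $p$, define

$$
\kappa(p)=\begin{cases}
\max\{0,\max_q\kappa(q)\}, & p\text{ absorbing},\\
\max\{1,\max_q\kappa(q)\}, & p\text{ heavy and damped},\\
\max\{1+\min_q\kappa(q),\max_q\kappa(q)\}, & p\text{ interior and undamped},\\
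\infty, & p\text{ an undamped leaf}.
\end{cases}\tag{4}
$$

Empty maxima are omitted. Put $\kappa=\max_p\kappa(p)$, which is the value at the child of $o$. On binary trees, the third line is the Horton–Strahler rule for ordering rivers [11]. Note that $\kappa<\infty$ exactly when $G$ is a tree and all leaves other than $o$ are damped. Also, $\kappa=0$ exactly when $G$ is a tree and all vertices other than $o$ are absorbing.

Theorem 4 gives exponential decay for $\kappa=0$ and the rate $t^{-1/\kappa}$ for $1\le\kappa<\infty$, for all lengths and coefficients. It contains the result of [1], including the case $b_1=0$. For coefficients that are constant on each edge, we also prove the following.

- Theorem 6 decides exponential stability for every network, all lengths and all nonnegative gains.
- Theorem 8 shows that no unconditional rate better than $t^{-1/\kappa}$ holds, and that there is no unconditional decay when $\kappa=\infty$.
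- Theorem 13 gives the exact exponent for almost all lengths on any tree with a damped vertex, including trees with $\kappa=\infty$.

Several standard tools are used: the sideways energy estimate for coefficients of bounded variation (see [12]), propagation from the leaves to the root [8], [10], and the bond scattering matrix of quantum graphs [13]. The recursion for reflection coefficients and the averaging over one parameter come from the theory of random operators [14], [15].

Section II treats well-posedness. Section III proves the unconditional estimates and the criterion for exponential stability. Section IV proves the sharp rates, and Section V gives examples.

## II. Well-Posedness

Let $H^1_0(G)$ be the space of continuous, edgewise $H^1$ functions vanishing at the clamped leaves. Let $\mathcal H$ consist of the triples $U=(w,v,\eta)$ with $w\in H^1_0(G)$, $v\in L^2(G)$ and $\eta=(\eta_p)_{m_p>0}$, normed by

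$$
\|U\|^2=\int_G\big(\alpha|w_x|^2+\rho|v|^2\big)\,dx+\sum_{m_p>0}\frac{|\eta_p|^2}{m_p+a_pb_p}.
$$

The energy is $E(t)=\frac12\|U(t)\|^2$. Write $\sigma=\alpha w_x$ and $v_p=v(p)$. System (1)–(3) becomes $U_t=\mathcal AU$, where

$$
\mathcal AU=\big(v,\ \sigma_x/\rho,\ (-F_p-b_pv_p)_{m_p>0}\big).
$$

The domain $D(\mathcal A)$ is defined by $v\in H^1_0(G)$, $\sigma\in H^1$ on each edge, $\eta_p=a_pF_p+m_pv_p$ if $m_p>0$, and $F_p+b_pv_p=0$ if $m_p=0$.

**Lemma 1.** *For $U\in D(\mathcal A)$,*

$$
-\operatorname{Re}\langle\mathcal AU,U\rangle=\sum_{m_p>0}\frac{a_p|F_p|^2+m_pb_p|v_p|^2}{m_p+a_pb_p}+\sum_{m_p=0}b_p|v_p|^2.\tag{5}
$$

*Proof.* Integration by parts shows that the strings contribute $\sum_p\operatorname{Re}F_p\bar v_p$ to $\operatorname{Re}\langle\mathcal AU,U\rangle$. At each mass, use

$$
\operatorname{Re}\,(F+bv)\overline{(aF+mv)}=a|F|^2+mb|v|^2+(m+ab)\operatorname{Re}F\bar v.\qquad\square
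$$

**Theorem 2.** *The operator $\mathcal A$ has a compact inverse and generates a contraction semigroup on $\mathcal H$.*

*Proof.* Put $k_p=0$ when $m_p=0$. The equation $\mathcal AU=(f,g,k)$ means $v=f$, $\sigma_x=\rho g$ and $F_p=-k_p-b_pf(p)$. The Lax–Milgram theorem on $H^1_0(G)$ determines $w$ uniquely, and the domain condition then determines $\eta$. Since $v$ and $\sigma$ are bounded in $H^1$ on each edge, $\mathcal A^{-1}$ is compact. Lemma 1 and the Lumer–Phillips theorem finish the proof. $\square$

Put $K(t)=\|e^{t\mathcal A}\mathcal A^{-1}\|^2$. This is the best constant in

$$
E(t)\le\tfrac12K(t)\|\mathcal AU_0\|^2,\qquad U_0\in D(\mathcal A).
$$

We use two facts about bounded semigroups on Hilbert space.

- Exponential stability holds if and only if the imaginary axis lies in the resolvent set and the resolvent is bounded there [16].
- If the imaginary axis lies in the resolvent set and $r>0$, then $\|(i\lambda-\mathcal A)^{-1}\|=O(|\lambda|^{2r})$ as $|\lambda|\to\infty$ if and only if $K(t)=O(t^{-1/r})$ [17].

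By complex conjugation it suffices to consider $\lambda>0$. The function

$$
s(\lambda)=\inf\{\|(i\lambda-\mathcal A)U\|:U\in D(\mathcal A),\ \|U\|=1\}
$$

is $1$-Lipschitz, and it is the reciprocal of the resolvent norm when it is positive. The equation $(i\lambda-\mathcal A)U=\Phi=(f,g,k)$ gives

$$
v_x=\frac{i\lambda\sigma}{\alpha}-f_x,\qquad \sigma_x=i\lambda\rho v-\rho g,\qquad F_p+\zeta_pv_p=\frac{k_p}{1+i\lambda a_p},\tag{6}
$$

where

$$
\zeta_p=\frac{b_p+i\lambda m_p}{1+i\lambda a_p},\qquad \operatorname{Re}\zeta_p=\frac{b_p+a_pm_p\lambda^2}{1+a_p^2\lambda^2}.
$$

For $\lambda$ bounded away from zero, $\operatorname{Re}\zeta_p\asymp1$ at damped vertices, $|\zeta_p|\asymp1$ at absorbing vertices, and $\zeta_p=b_p+i\lambda m_p$ at heavy vertices. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $\lambda$.

## III. Exponential and Polynomial Stability Results

### A. Unconditional Decay

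Put $Z_e=\sqrt{\rho_e\alpha_e}$ and $N_e=\max_e(|v|+|\sigma|)$. The formula for $\eta_p$ shows that $\|U\|\lesssim\sum_eN_e$ on $D(\mathcal A)$.

**Lemma 3.** *Solutions of (6) satisfy $N_e\lesssim\min_e(|v|+|\sigma|)+\|\Phi\|$.*

*Proof.* Suppose first that the coefficients are smooth and $\Phi=0$. In the derivative of $Q=Z|v|^2+|\sigma|^2/Z$, the terms containing $\lambda$ cancel, because $Z/\alpha=\rho/Z$. Hence $|Q'|\le|(\log Z)'|\,Q$. The propagator between any two points of $e$ is therefore bounded in terms of the upper and lower bounds and the variations of $\rho_e$ and $\alpha_e$.

Mollification preserves these bounds, and for fixed $\lambda$ the propagators converge when the coefficients converge in $L^1$. So the bound holds for coefficients of bounded variation. Duhamel's formula accounts for $\Phi$. $\square$

**Theorem 4.** *Let the lengths and the coefficients be arbitrary. If $\kappa=0$, there are $C,\mu>0$ such that $E(t)\le Ce^{-\mu t}E(0)$ for all $U_0\in\mathcal H$. If $1\le\kappa<\infty$, then*

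$$
E(t)\le C(1+t)^{-1/\kappa}\|\mathcal AU_0\|^2,\qquad U_0\in D(\mathcal A).
$$

*Proof.* Fix any $\lambda_0>0$. Let $\lambda\ge\lambda_0$ and $(i\lambda-\mathcal A)U=\Phi$, and put $D=(\|\Phi\|\|U\|)^{1/2}+\|\Phi\|$. The right side of (5) equals $\operatorname{Re}\langle\Phi,U\rangle\le D^2$. Thus $|v_p|\lesssim D$ if $b_p>0$. If $a_p>0$, then $|F_p|\lesssim D$, and (6) again gives $|v_p|\lesssim D$. So this bound holds at every damped vertex.

Let $e(p)$ join $p$ to its parent. Lemma 3 and the vertex condition in (6) give

$$
N_{e(p)}\lesssim(1+|\zeta_p|)|v_p|+\sum_qN_{e(q)}+\|\Phi\|,
$$

where $q$ ranges over the children of $p$. The first term on the right is

- $O(D)$ if $p$ is absorbing;
- $O((1+\lambda)D)$ if $p$ is heavy and damped;
- $O((1+\lambda)\min_qN_{e(q)})$ if $p$ is interior and undamped, by continuity of $v$.

Induction from the leaves and (4) yield $N_{e(p)}\lesssim(1+\lambda)^{\kappa(p)}D$. Therefore $\|U\|\lesssim(1+\lambda)^\kappa D$, and Young's inequality gives

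$$
\|U\|\lesssim(1+\lambda)^{2\kappa}\|\Phi\|.
$$

Since $\lambda_0$ is arbitrary and $\mathcal A^{-1}$ is compact, the imaginary axis lies in the resolvent set. The conclusions follow from [16] and [17]. $\square$

### B. A Criterion for Exponential Decay

*From now on, $\rho_e$ and $\alpha_e$ are constant on each edge.* Put $\tau_e=l_e\sqrt{\rho_e/\alpha_e}$. When the lengths vary, all other data are fixed, so we may use $\tau$ as the parameter.

A *bond* $c$ is an oriented edge, running from $c^-$ to $c^+$, and $\bar c$ is its reverse. It inherits $Z_c$, $l_c$ and $\tau_c$ from its edge. Vectors $\xi=(\xi_c)$ carry the norm $\|\xi\|^2=\sum_cZ_c|\xi_c|^2$. For angles $\theta\in\mathbb R^{\mathcal E}$, define the matrix $M=M(\lambda,\theta)$ by

$$
y_c=e^{-i\theta_c}\xi_c,\qquad v_p=\frac{2\sum_{c^+=p}Z_cy_c}{\zeta_p+\sum_{c^+=p}Z_c},\qquad (M\xi)_c=v_{c^-}-y_{\bar c},\tag{7}
$$

with $v_p=0$ at clamped leaves. Equivalently, $(M\xi)_{\bar c}+y_c=v_{c^+}$ for every bond, and at unclamped vertices

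$$
F_p:=\sum_{c^+=p}Z_c\big((M\xi)_{\bar c}-y_c\big)=-\zeta_pv_p.\tag{8}
$$

Multiplying (8) by $\bar v_p$ and summing real parts gives

$$
\|\xi\|^2-\|M\xi\|^2=\sum_p\operatorname{Re}\zeta_p\,|v_p|^2.\tag{9}
$$

The matrix $M$ extends continuously to $\lambda=\infty$. In this limit, heavy vertices act as clamped ones, and $\zeta_p$ has a positive limit at absorbing vertices. Let $\hat s(\lambda,\theta)\le2$ be the least singular value of $I-M$.

**Lemma 5.** *For $\lambda>0$, the number $i\lambda$ is an eigenvalue of $\mathcal A$ if and only if $\hat s(\lambda,\lambda\tau)=0$. For large $\lambda$, we have $s(\lambda)\asymp\hat s(\lambda,\lambda\tau)$, locally uniformly in $\tau$.*

*Proof.* Measure $x$ along $c$ from $c^-$, compute $\sigma$ in this coordinate, and put $\phi_c=(v-\sigma/Z_c)/2$. At each point of the edge, $v=\phi_c+\phi_{\bar c}$ and $\sigma=Z_c(\phi_{\bar c}-\phi_c)$. Put $\xi_c=\phi_c(c^-)$ and $\theta=\lambda\tau$.

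By (6), $\phi_c(c^+)=y_c+O(\|\Phi\|)$, and the vertex conditions hold up to $O(\|\Phi\|)$. The denominators in (7) are bounded below, so $\|\xi-M\xi\|\lesssim\|\Phi\|$. Lemma 3 gives $\|U\|\lesssim\|\xi\|+\|\Phi\|$. Hence $\hat s\lesssim s$. Conversely, a nonzero fixed vector of $M$ gives a solution of the homogeneous system (6), and so an eigenvector with $w=v/(i\lambda)$.

To prove $s\lesssim\hat s$, choose $\xi$ with $\|\xi\|=1$ and $\|\xi-M\xi\|=\hat s$. Define $v$ and $\sigma$ through

$$
\phi_c(x)=e^{-i\theta_cx/l_c}\Big[\Big(1-\frac{x}{l_c}\Big)(M\xi)_c+\frac{x}{l_c}\,\xi_c\Big].
$$

Then $v\in H^1_0(G)$, $F_p+\zeta_pv_p=0$, and $\|(v,\sigma)\|_{L^2}\gtrsim1$. Both $i\lambda\sigma/\alpha-v_x$ and $i\lambda\rho v-\sigma_x$ are $O(\hat s)$ in $L^2$.

Let $\Pi$ be the orthogonal projection in $L^2(\alpha\,dx)$ onto the derivatives of functions in $H^1_0(G)$. Define $w$ by $w_x=\Pi(\sigma/\alpha)$, and put $\sigma_0=\sigma-\alpha w_x$. By orthogonality, $\sigma_0$ is constant on each edge and contributes nothing to $F_p$ at unclamped vertices. Moreover,

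$$
(i\lambda w-v)_x=\Pi\Big(\frac{i\lambda\sigma}{\alpha}-v_x\Big),\qquad \frac{i\lambda\sigma_0}{\alpha}=(I-\Pi)\Big(\frac{i\lambda\sigma}{\alpha}-v_x\Big).
$$

Thus $\|\sigma_0\|_{L^2}=O(1/\lambda)$. With $\eta_p=a_pF_p+m_pv_p$, we obtain $U\in D(\mathcal A)$ with $\|(i\lambda-\mathcal A)U\|\lesssim\hat s$ and, for large $\lambda$, $\|U\|\gtrsim1$. $\square$

Put $\chi_e=1$ if $e$ ends at a free leaf, and $\chi_e=0$ otherwise.

**Theorem 6.** *For edgewise constant coefficients, the system is exponentially stable if and only if both of the following conditions hold.*

*(i) $G$ is a tree without heavy vertices.*

*(ii) For every path $P$ joining two undamped leaves, there are integers $j_e$, $e\in P$, such that $\sum_Pj_e\tau_e=0$ and $\sum_Pj_e\chi_e$ is odd.*

*In particular, if there are no free leaves, exponential stability is equivalent to $\kappa=0$.*

*Proof. Necessity.* We first exhibit two kinds of fixed vectors.

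(a) If $P$ is a cycle and $\theta=0$ on $P$, put $\xi_c=-\xi_{\bar c}=1/Z_c$ along one orientation of $P$, and $\xi=0$ elsewhere. Then $M\xi=\xi$ for every $\lambda$.

(b) Let $P$ be a path whose two ends are clamped, heavy or free, and let $\theta_e\equiv\pi\chi_e/2\pmod\pi$ on $P$. Each edge of $P$ carries a standing wave with $v=0$ at its non-free endpoints and $\sigma=0$ at a free one. This wave exerts a nonzero force at each non-free endpoint. Scale the waves successively so that the forces cancel at the inner vertices of $P$, and extend by zero. The result is a nonzero fixed vector of $M(\infty,\theta)$.

If (i) fails, let $P$ be a cycle, or a path from $o$ to a heavy vertex. Dirichlet's approximation theorem gives $\lambda_n\to\infty$ with $\lambda_n\tau\to0\pmod{2\pi}$.

If (i) holds and (ii) fails for $P$, we use Kronecker's theorem. It says that $\theta\in(\mathbb R/\pi\mathbb Z)^P$ is a limit of $\lambda_n\tau$ with $\lambda_n\to\infty$ if and only if $j\cdot\theta\in\pi\mathbb Z$ for all $j\in\mathbb Z^P$ with $j\cdot\tau=0$. So it applies to $\theta=\pi\chi/2$.

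In both cases $\hat s(\lambda_n,\lambda_n\tau)\to0$ along a subsequence. By Lemma 5, exponential stability fails.

*Sufficiency.* Assume (i) and (ii), and suppose that exponential stability fails. By [16], Lemma 5 and compactness, there is $\xi\neq0$ with $\xi=M(\lambda,\theta)\xi$, where $0<\lambda\le\infty$ and $\theta$ lies in the closure of $\mathbb R\tau$ modulo $2\pi$.

By (8) and (9), $v_p=F_p=0$ at all damped vertices, and these include all interior vertices. An edge carrying a nonzero wave exerts a nonzero force at such a vertex, so a second edge there carries a nonzero wave. The support of $\xi$ therefore contains a path $P$ joining two undamped leaves.

On $P$ we have $\xi_{\bar c}=y_c$ if $c^+$ is free, and $\xi_{\bar c}=-y_c$ otherwise. Hence $e^{-2i\theta_e}=(-1)^{\chi_e}$ for $e\in P$. With $j$ from (ii), we get $1=e^{-2ij\cdot\theta}=-1$, a contradiction. $\square$

## IV. Sharp Decay Rates

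### A. Optimality of the Unconditional Rate

Let $G$ be a tree and fix $0<\gamma<1$. The *successors* of a bond $c$ are the bonds $c'\ne\bar c$ starting at $c^+$. Define recursively

$$
X_c=\zeta_{c^+}+\sum_{c'}Y_{c'},\quad R_c=\frac{Z_c-X_c}{Z_c+X_c},\quad \Gamma_c=\gamma^2e^{-2i\theta_c}R_c,\quad Y_c=Z_c\frac{1-\Gamma_c}{1+\Gamma_c},\tag{10}
$$

with $R_c=-1$ if $c^+$ is clamped. Then

$$
1-|R_c|^2=\frac{4Z_c\operatorname{Re}X_c}{|Z_c+X_c|^2},\qquad \operatorname{Re}Y_c=Z_c\frac{1-|\Gamma_c|^2}{|1+\Gamma_c|^2}.\tag{11}
$$

By induction, $|R_c|\le1$ and $|\Gamma_c|<1$, so (10) is well defined. Note that $R_c$ depends only on the angles beyond $c^+$. For an edge $e$ with bonds $c_0$ and $\bar c_0$, put

$$
\Delta_e=1-\gamma^2e^{-2i\theta_e}R_{c_0}R_{\bar c_0}\neq0.
$$

We call a bond *outgoing* if it is $c_0$ or $\bar c_0$, or if it points away from $e$. Let $\mathbf 1_c$ be the coordinate vector of $c$.

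**Lemma 7.** *Let $(I-\gamma M)\xi=\Delta_e\mathbf 1_{c_0}$, and compute $y$ and $v$ by applying (7) to $\gamma\xi$. Then $\xi_{c_0}=1$ and $\xi_{\bar c_0}=R_{c_0}y_{c_0}$. For every outgoing bond $c$ and every successor $c'$,*

$$
v_{c^+}=(1+R_c)y_c,\qquad v_{c^+}=(1+\Gamma_{c'})\xi_{c'}.\tag{12}
$$

*Moreover, $\hat s\le|\Delta_e|+1-\gamma$.*

*Proof.* We show by induction from the leaves that $(\gamma M\xi)_{\bar c}=R_cy_c$ for outgoing $c$. This is clear if $c^+$ is clamped. Otherwise, the induction hypothesis gives $y_{\bar c'}=\Gamma_{c'}\xi_{c'}$ for each successor. So $v_{c^+}=(1+\Gamma_{c'})\xi_{c'}$, and $c'$ contributes $Y_{c'}v_{c^+}$ to the force. Then (8) reads $Z_c(v_{c^+}-2y_c)+X_cv_{c^+}=0$. This proves (12) and completes the induction.

On $e$ we obtain $\xi_{\bar c_0}=R_{c_0}y_{c_0}$ and $\xi_{c_0}=R_{\bar c_0}y_{\bar c_0}+\Delta_e$, whence $\xi_{c_0}=1$. Finally,

$$
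\|(I-M)\xi\|\le|\Delta_e|\,\|\mathbf 1_{c_0}\|+(1-\gamma)\|\xi\|\le(|\Delta_e|+1-\gamma)\|\xi\|.\qquad\square
$$

**Theorem 8.** *Let the coefficients be edgewise constant. If $1\le\kappa<\infty$, then for a dense $G_\delta$ set of lengths,*

$$
0<\limsup_{t\to\infty}t^{1/\kappa}K(t)<\infty .
$$

*If $\kappa=\infty$, then $\mathcal A$ has an imaginary eigenvalue for a dense set of lengths.*

*Proof.* Let $1\le\kappa<\infty$, let $\lambda$ be large, and take $\gamma=1-\lambda^{-2\kappa}$. We claim that, for each bond $c$ pointing away from $o$, the angles beyond $p=c^+$ can be chosen so that

$$
1-|R_c|\lesssim\lambda^{-2\kappa(p)}.\tag{13}
$$

The same bound then holds for $1-|\Gamma_c|$. There is nothing to prove if $\kappa(p)=0$. Otherwise we argue by induction from the leaves.

Suppose that a successor $c'$ ends at a child $q$ with $\kappa(q)=\kappa(p)$. Choose $\theta_{c'}$ so that $\Gamma_{c'}\le0$. Then $\operatorname{Re}X_c\ge Y_{c'}\gtrsim\lambda^{2\kappa(p)}$. By (11), $1-|R_c|^2\le4Z_c/\operatorname{Re}X_c$, which gives (13).

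If there is no such child, then $p$ is heavy. Either $p$ is damped and $\kappa(p)=1$, or $p$ is undamped and all its children have index $\kappa(p)-1$. Choose the angles of all successors so that $\Gamma_{c'}\ge0$. Then the $Y_{c'}$ are real, $\operatorname{Re}X_c\lesssim\lambda^{2-2\kappa(p)}$ and $\operatorname{Im}X_c=m_p\lambda$. Again (11) gives (13).

Let $c_0$ be the bond leaving $o$, and choose its angle so that $\Gamma_{c_0}\le0$. Since $R_{\bar c_0}=-1$, we have $\Delta_e=1-|\Gamma_{c_0}|$ on its edge. By Lemma 7, for every large $\lambda$ there is $\theta(\lambda)$ with $\hat s(\lambda,\theta(\lambda))<C_0\lambda^{-2\kappa}$. The sets

$$
O_n=\{\tau:\hat s(\lambda,\lambda\tau)<C_0\lambda^{-2\kappa}\text{ for some }\lambda>n\}
$$

are open. They are dense, because every $\tau$ is within $O(1/\lambda)$ of a solution $\tau'$ of $\lambda\tau'\equiv\theta(\lambda)\pmod{2\pi}$.

Let $\tau\in\bigcap_nO_n$. By Lemma 5, there are arbitrarily large $\lambda$ and unit vectors $U$ with $\|(i\lambda-\mathcal A)U\|\le C\lambda^{-2\kappa}$. Duhamel's formula gives $\|e^{t\mathcal A}U\|\ge\frac12$ at $t=\lambda^{2\kappa}/(2C)$, while $\|\mathcal AU\|\le2\lambda$. Thus $K(t)\ge(4\lambda)^{-2}\gtrsim t^{-1/\kappa}$ at these times. The upper bound is Theorem 4.

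Now let $\kappa=\infty$. For each $\lambda>0$ there is a $\theta$ with $\hat s(\lambda,\theta)=0$. If $G$ has a cycle, this is (a) in the proof of Theorem 6. Otherwise use the standing waves of (b) on the path from $o$ to another undamped leaf. Take $\theta_e=0$ on all its edges but the last, and $e^{-2i\theta_e}R=-1$ on the last, where $R$ is the reflection coefficient at that leaf and $|R|=1$. Density follows as above. $\square$

### B. The Exact Exponent for Almost All Lengths

Let $G$ be a tree with at least one damped vertex, and fix an edge $e$. The *depth* of a vertex is the number of edges between it and the nearer endpoint of $e$. Let $u_e$ be the least depth of a damped vertex.

Let $n_e(p)$ be the least number of edges in a path that starts at $p$, leads away from $e$, and ends at a non-absorbing vertex. Thus $n_e(p)=0$ if $p$ is not absorbing, and $n_e(p)=\infty$ if there is no such path. With $1/\infty=0$, define

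$$
h_e=\sum_{\operatorname{depth}(p)=u_e}n_e(p),\qquad r=\max_{e\in\mathcal E}\Big(u_e+\frac1{\max\{1,h_e\}}\Big).\tag{14}
$$

Looking at the edge at $o$ shows that $r>0$ whenever $\kappa\ne0$.

Formula (14) has a simple meaning. A mode concentrated on $e$ loses a factor $\lambda$ at each of $u_e$ layers of masses. It can then nearly vanish at the first dampers if $h_e$ further strings are in resonance with it.

**Lemma 9.** *For almost every $\tau$, the imaginary axis lies in the resolvent set of $\mathcal A$.*

*Proof.* Let $i\lambda$ be an eigenvalue with $\lambda>0$. By (9), its eigenvector has $v_p=0$ at damped vertices. Walk from a damped vertex toward the support of the eigenvector, and let $p$ be the first vertex met that touches an edge carrying a nonzero wave. Then $p$ is unclamped and $v_p=0$, so $F_p=0$. Hence two edges at $p$ carry nonzero waves. The two corresponding branches $G_1$ and $G_2$, each clamped at $p$, both have the eigenvalue $i\lambda$.

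Fix the lengths of $G_1$. By Theorem 2, only countably many $\lambda$ are possible. For each of them, $\det(I-M)$ for $G_2$ is a polynomial in the variables $e^{-i\lambda\tau_e}$ with constant term $1$. It therefore vanishes only on a null set of lengths of $G_2$. The exceptional set is $\sigma$-compact, and so it is null by Fubini's theorem. There are finitely many choices of $p$, $G_1$ and $G_2$. $\square$

**Lemma 10.** *Let $\varepsilon>0$. For almost every $\tau$, we have $s(\lambda)>\lambda^{-2r-2\varepsilon}$ for all large $\lambda$.*

*Proof.* Restrict $\tau$ to a compact box. Put $\delta=\delta(\lambda)=\lambda^{-r-\varepsilon}$ and $\varepsilon'=\varepsilon/(|\mathcal E|+2)$. By Lemma 5, there is $C_1$ such that $s\le2\delta^2$ implies $\hat s\le C_1\delta^2$. We shall prove that, for large $\lambda$,

$$
\operatorname{meas}\{\tau:\hat s(\lambda,\lambda\tau)\le C_1\delta^2\}\lesssim\delta^2\lambda^{-1-\varepsilon'}.\tag{15}
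$$

Let $\tau$ belong to this set, and take $\gamma=1-\delta^2$ and $\theta=\lambda\tau$.

*Step 1: a resonant edge.* The matrix $\mathcal G=(I-\gamma M)^{-1}$ has norm $\gtrsim\delta^{-2}$. So $\|\mathcal G\mathbf 1_{c_0}\|\gtrsim\delta^{-2}$ for some bond $c_0$, on an edge $e$. Since $M$ is a contraction, $\operatorname{Re}\langle\mathcal Gf,f\rangle\ge\delta^2\|\mathcal Gf\|^2$ for all $f$. By Lemma 7, the diagonal entry of $\mathcal G$ at $c_0$ is $1/\Delta_e$. Taking $f=\mathbf 1_{c_0}$ gives

$$
|\Delta_e|\lesssim\delta^2.\tag{16}
$$

Let $\xi$ be as in Lemma 7. Then $\xi_{c_0}=1$ and $|\xi_{\bar c_0}|\ge|1-\Delta_e|\ge\frac12$. By (9),

$$
\sum_p\operatorname{Re}\zeta_p|v_p|^2\le\|\xi\|^2-\|\xi-\Delta_e\mathbf 1_{c_0}\|^2\le2Z_e|\Delta_e|.
$$

Thus $|v_p|\lesssim\delta$ at every damped vertex.

*Step 2: further resonances.* We claim that there is a nonempty set $S$ of outgoing bonds, not on $e$, such that

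$$
|1+\Gamma_c|\lesssim\lambda^{-1/|S|-\varepsilon'}\qquad(c\in S).\tag{17}
$$

If one such bond has $|1+\Gamma_c|\le\lambda^{-1-\varepsilon'}$, take $S=\{c\}$. Otherwise $|X_c|\lesssim\lambda^{1+\varepsilon'}$ for all outgoing $c$ with $c^+$ unclamped. For these bonds, (12) gives

$$
|v_{c^+}|\gtrsim\lambda^{-1-\varepsilon'}|\xi_c|,\qquad |\xi_{c'}|\ge\tfrac12|v_{c^+}|.
$$

Write $u=u_e$, $h=h_e$ and $H=\lambda^{-u(1+\varepsilon')}$. By induction on the depth, every outgoing bond ending at depth $u$ has $|\xi_c|\gtrsim H$. At a damped vertex of depth $u$ we get

$$
\delta\gtrsim|v_p|\gtrsim\lambda^{-(u+1)(1+\varepsilon')}.
$$

If $h\le1$, then $r\ge u+1$, and this is impossible for large $\lambda$. Hence $h\ge2$, and $\delta/H\le\lambda^{-1/h-\varepsilon'}\to0$.

Suppose that an outgoing bond $c$ ends at an absorbing vertex $p$ and that $|\xi_c|\gtrsim H$. Since $v_p=O(\delta)$ and $\zeta_p=O(1)$, equation (8) gives

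$$
\sum_{c'}Z_{c'}\xi_{c'}=Z_cy_c+O(\delta).
$$

So $c$ has a successor $c'$ with $|\xi_{c'}|\gtrsim H$. By (12), $|1+\Gamma_{c'}|\lesssim\delta/H$.

Starting at each vertex of depth $u$, repeat this step until a non-absorbing vertex is reached. The resulting paths are disjoint and have at least $h$ bonds in total. In particular $h<\infty$, and any $h$ of these bonds form a set $S$ satisfying (17).

*Step 3: measure.* Let $|q|\le1$, $\lambda\ge1$ and $\omega>0$. The set of $t$ in a fixed bounded interval with $|1+qe^{-2i\lambda t}|\le\omega$ has measure $O(\omega)$, uniformly in $q$ and $\lambda$.

Fix $e$ and $S$. Integrate first in $\tau_e$, which occurs in (16) but not in (17). Then integrate in the variables $\tau_c$, $c\in S$, in order of increasing depth. At each stage, the variable occurs in just one of the remaining conditions, and it does so in the form above. The resulting measure is $O(\delta^2\lambda^{-1-|S|\varepsilon'})$. Summing over the finitely many pairs $(e,S)$ proves (15).

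*Step 4: conclusion.* By (15) and Fubini's theorem, for almost every $\tau$,

$$
\int^\infty\delta(\lambda)^{-2}\,\mathbb 1_{\{\hat s(\lambda,\lambda\tau)\le C_1\delta(\lambda)^2\}}\,d\lambda<\infty .
$$

If $s(\lambda)\le\delta(\lambda)^2$, then $s(\lambda')\le2\delta(\lambda')^2$ for all $\lambda'\in[\lambda-\delta(\lambda)^2,\lambda]$, since $s$ is $1$-Lipschitz. For large $\lambda$, this interval contributes at least $\frac12$ to the integral. Such $\lambda$ therefore form a bounded set. $\square$

The next lemma is a variant of the usual Fourier estimate for the time a linear flow needs to fill a torus (see [18]).

**Lemma 11.** *Almost every $\tau$ has the following property. Let $\emptyset\ne T\subset\mathcal E$, $0<\beta<1/\max\{1,|T|-1\}$ and $\theta^*\in\mathbb R^{\mathcal E}$. Then there are $\lambda_n\to\infty$ such that $\lambda_n\tau\to\theta^*\pmod\pi$ and*

$$
\operatorname{dist}(\lambda_n\tau_e-\theta_e^*,\pi\mathbb Z)\le\lambda_n^{-\beta}\qquad(e\in T).
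$$

*Proof.* On a box, the set $\{|j\cdot\tau|<t\}$ has measure $O(t/|j|_\infty)$. By the Borel–Cantelli lemma, almost every $\tau$ satisfies, for every $\varepsilon>0$,

$$
|j\cdot\tau|\gtrsim|j|_\infty\prod_e(1+|j_e|)^{-1-\varepsilon}\qquad(0\ne j\in\mathbb Z^{\mathcal E}).\tag{18}
$$

Take $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $\int\varphi=1$. For large $\Lambda$, put $\omega_e=(2\Lambda)^{-\beta}$ if $e\in T$, and $\omega_e=\Lambda^{-\varepsilon}$ otherwise. Let $\Psi$ be the $\pi$-periodization of $\prod_e\pi\omega_e^{-1}\varphi((\theta_e-\theta_e^*)/\omega_e)$. Its Fourier expansion gives

$$
\Big|\int\Psi(\Lambda(1+t)\tau)\varphi(t)\,dt-1\Big|\le\sum_{j\ne0}|\hat\varphi(2\Lambda j\cdot\tau)|\prod_e|\hat\varphi(2\omega_ej_e)|.
$$

Since $\hat\varphi$ decays rapidly, the terms with some $|j_e|>\Lambda^\varepsilon/\omega_e$ have a sum tending to zero. The remaining terms are polynomially many in $\Lambda$. For them, (18) gives

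$$
|\Lambda j\cdot\tau|\gtrsim\Lambda^{1-(|T|-1)\beta-C\varepsilon},
$$

with $C$ depending only on $|\mathcal E|$, because the factor $|j|_\infty$ compensates for one coordinate in $T$. For small $\varepsilon$ the exponent is positive, so their sum also tends to zero. Hence $\Psi(\lambda\tau)>0$ for some $\lambda\in(\Lambda,2\Lambda)$. $\square$

**Lemma 12.** *Suppose $r>0$. For almost every $\tau$ and every $\varepsilon>0$, there are arbitrarily large $\lambda$ with $s(\lambda)\le\lambda^{-2r+\varepsilon}$.*

*Proof.* Let $e$ attain the maximum in (14), and write $u=u_e$ and $h=h_e$. If $h<\infty$, choose at each vertex $p$ of depth $u$ a path realizing $n_e(p)$, possibly of length zero. Let $S$ be the set of outgoing bonds of these paths, so that $|S|=h$. If $h=\infty$, then $u\ge1$, and we put $S=\emptyset$. Every bond of $S$ starts at an absorbing vertex. Fix $0<\beta<1/\max\{1,|S|\}$.

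*Step 1: limiting angles.* Run (10) from the leaves toward $e$, with $\lambda=\infty$ and $\gamma=1$, and mark the values by a star. Set $R_c^*=-1$ if $c^+$ is clamped or heavy, or if $c$ has a successor in $S$. For outgoing $c$ not on $e$, choose $\theta_c^*$ so that

$$
\Gamma_c^*=-1\ \text{ if }c\in S,\qquad \Gamma_c^*\ge0\ \text{ otherwise}.
$$

This is possible because $R_c^*=\pm1$ for $c\in S$. We also have $R_c^*=\pm1$ for the two bonds $c_0,\bar c_0$ of $e$. Choose $\theta_e^*$ with $e^{-2i\theta_e^*}R_{c_0}^*R_{\bar c_0}^*=1$.

Apply Lemma 11 to the edges of $S\cup\{c_0\}$. Put $\omega=\lambda_n^{-\beta}$ and $\gamma=1-\lambda_n^{-2u-2}$. Let $\theta=\lambda\tau$, where $\lambda$ ranges over

$$
J_n=[\lambda_n-L\omega,\ \lambda_n+L\omega],\qquad L=2/\min_{e'}\tau_{e'}.
$$

For $c\in S\cup\{c_0\}$, let $\psi_c=O(\omega)$ be the representative of $\lambda\tau_c-\theta_c^*$ modulo $\pi$. All $\psi_c$ are at least $\omega$ at the right end of $J_n$, and at most $-\omega$ at the left end.

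All estimates below are uniform on $J_n$ as $n\to\infty$. By induction, $R_c\to R_c^*$ and $\Gamma_c\to\Gamma_c^*$ for outgoing $c$. So $|1+\Gamma_c|\ge\frac12$ and $Y_c=O(1)$ for outgoing $c\notin S$ not on $e$. Consequently, if $c^+$ is not absorbing, (10) and (11) give

$$
R_c=R_c^*+O(\lambda^{-1}),\qquad 1-|R_c|=O(\lambda^{-2}).\tag{19}
$$

Note that $\lambda^{-1}=o(\omega)$, since $\beta<1$.

*Step 2: the resonant paths.* Suppose $h<\infty$, and let the outgoing bond $c$ end on one of the chosen paths. Let $\Sigma_c$ be the sum of $\psi_{c'}/Z_{c'}$ over the bonds $c'$ of that path beyond $c^+$. We claim that

$$
R_c=R_c^*\big(1-2iZ_c\Sigma_c+o(\omega)\big),\qquad 1-|R_c|=O(\omega^2).\tag{20}
$$

At the end of the path, this follows from (19). Suppose it holds for the successor $c'\in S$ of $c$. Then $\Gamma_{c'}=-1+2iZ_{c'}\Sigma_c+o(\omega)$ and $1-|\Gamma_{c'}|=O(\omega^2)$. Therefore

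$$
\frac1{Y_{c'}}=i\Sigma_c+o(\omega),\qquad \operatorname{Re}\frac1{Y_{c'}}=\frac{1-|\Gamma_{c'}|^2}{Z_{c'}|1-\Gamma_{c'}|^2}=O(\omega^2).
$$

Since $c^+$ is absorbing, $X_c=Y_{c'}+O(1)$. Hence $R_c=-1+2Z_c/Y_{c'}+O(\omega^2)$, which proves (20).

*Step 3: crossing the masses.* Put $\omega_*=\omega$ if $h<\infty$, and $\omega_*=1$ otherwise. Every outgoing bond ending at depth $u$ has $1-|R_c|\lesssim\omega_*^2$.

A vertex $c^+$ of smaller depth is undamped. If it is a leaf, then $|R_c|=1$. If it is interior, then $X_c=im_{c^+}\lambda+O(1)$, and (11) gives

$$
1-|R_c|\lesssim\lambda^{-2}\sum_{c'}(1-|\Gamma_{c'}|).
$$

After $u$ steps, and by the choice of $\gamma$, we obtain

$$
1-|1-\Delta_e|\lesssim\lambda^{-2u}\omega_*^2.\tag{21}
$$

*Step 4: the phase.* By (19) if $u\ge1$, and by (20) if $u=0$,

$$
1-\Delta_e=1-2iZ_e\Sigma+o(\omega).
$$

Here $\Sigma=\psi_{c_0}/Z_e$ in the first case, and $\Sigma=\sum_{c\in S\cup\{c_0\}}\psi_c/Z_c$ in the second. Thus $\operatorname{Im}\Delta_e$ has opposite signs at the two ends of $J_n$. At some $\lambda\in J_n$, the number $1-\Delta_e$ is real and positive. There, (21) and Lemmas 5 and 7 give $s(\lambda)\lesssim\lambda^{-2u}\omega_*^2$. Taking $\beta$ close enough to its upper limit completes the proof. $\square$

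**Theorem 13.** *Let $G$ be a tree with edgewise constant coefficients, at least one damped vertex, and $\kappa\neq0$. Let $r$ be given by (14). For Lebesgue almost all lengths, the imaginary axis lies in the resolvent set, and*

$$
\limsup_{\lambda\to\infty}\frac{\log\|(i\lambda-\mathcal A)^{-1}\|}{\log\lambda}=2r.
$$

*For these lengths, $K(t)=O(t^{-\beta})$ holds for every $\beta<1/r$ and for no $\beta>1/r$.*

*Proof.* Combine Lemmas 9, 10 and 12, applying Lemma 10 with $\varepsilon=1/n$, $n\in\mathbb N$. The statement about $K$ follows from [17]. $\square$

## V. Examples

Below, the coefficients are edgewise constant and $o$ is the only clamped leaf. The other leaves are massless, and they are damped unless stated otherwise. The best unconditional rate is $t^{-1/\kappa}$. For almost all lengths, the exact exponent is $1/r$.

| Network | $\kappa$ | $r$ |
|---|---|---|
| Chain of $N$ masses, all with $a_p>0$ | $0$ (exponential) | $0$ |
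| Chain of $N$ masses, all with $a_p=0<b_p$ | $1$ | $1$ |
| Chain of $N$ undamped masses | $N$ | $N$ |
| Chain: one undamped mass, $k\ge1$ masses with $a_p>0$, one undamped mass | $2$ | $1+1/k$ |
| Chain of $N$ masses, all with $a_p>0$, with a free end | $\infty$ | $1/N$ |
| Full binary tree with $k$ generations of undamped masses | $k$ | $k$ |

For a chain with a damped massless end, exponential decay holds if and only if every mass has higher-order feedback. Otherwise, $\kappa$ is one plus the number of undamped masses lying strictly between the root and the last heavy mass. This covers every partial damping pattern on such a chain.

In the fourth row with $k=2$, the exponent is $2/3$ for almost all lengths, but only $1/2$ on a residual set. The two notions of a typical network thus give different rates.

In the fifth row, Theorem 6 gives exponential decay exactly when there is an integer relation $\sum_ej_e\tau_e=0$ whose coefficient on the last string is odd.

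## VI. Conclusions & Future Work

The unconditional decay of a network of strings and masses under the feedback (2) is governed by the index $\kappa$, and the theorem of [1] is its simplest case. The upper bounds hold for coefficients of bounded variation. The criterion for exponential stability and the optimality results are proved for edgewise constant coefficients.

We have not determined the exponent for almost all lengths on graphs with cycles, nor the behavior at the endpoint $\beta=1/r$ in Theorem 13. It would also be useful to know which rates survive a spatial discretization.
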